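\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\RD}{\mathrm{RD}}

\begin{document}

\title{\bf\Large The Resolving Power of Concave Penalties: A Multiscale Uncertainty Principle and Sharp Super-Resolution Thresholds\footnotetext{2020 {\it Mathematics Subject Classification}. Primary 94A12; Secondary 90C26, 42A05, 31A15.
\endgraf {\it Key words and phrases.} sparse signal recovery, super-resolution, nonconvex penalty, relaxation degree, uncertainty principle.}}
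\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}

\begin{center}
\begin{minipage}{13.5cm}
{\small{\bf Abstract}\quad
In this article, we determine how close to $\ell_0$ a concave penalty must be for its global minimizer to recover sparse signals without any separation. We observe the $M$ lowest Fourier coefficients of a signal on a grid of $N$ points and put $F:=N/M$. For $2\le s\le M/2$ and $p\in(0,1/s]$, we prove that the $\ell_p$ minimization and the two-parameter $P_{a,p}$ minimization of Li, Chen, Ge, and Yang cease to recover all $s$-sparse signals when $F$ passes
$$\max\{ps,s/M\}\,e^{\lambda(s,M)/p},$$
up to an absolute constant factor. Here $\lambda(s,M)$ is explicit and equals $\frac4{2s-1}-\frac4M$ within a factor $1+\frac1{6s^2}$. Three further results accompany this threshold: (i) A multiscale uncertainty principle limits the decay of the ordered entries of any vector with a spectral gap. (ii) For every separable concave penalty and every lower bound on the nonzero entries, the critical $F$ is located within a factor of order $M/s$, and it is bounded from above in terms of the relaxation degree. (iii) If $M\ge4s$ and $p\le1/(2s\log(CF))$, then the noise is amplified by at most $(CF)^{2s-1}$, where the exponent is optimal among all methods.}
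\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

Compressed sensing seeks an $s$-sparse vector $x\in\R^N$ from $M<N$ linear measurements $Ax$. Since it is hard to minimize the number $\|z\|_0$ of nonzero entries, one usually chooses a continuous penalty $P$ and solves
\begin{equation}\label{min}
\min_{z\in\R^N}P(z)\quad\text{subject to}\ \ Az=Ax.
\end{equation}
Popular nonconvex choices are $P_p(z):=\|z\|_p^p$ with $p\in(0,1)$ and the transformed $\ell_1$ (TL1) penalty \cite{ZX18}. Li, Chen, Ge, and Yang \cite{LCGY} combined them into
$$
P_{a,p}(z):=\sum_j\frac{(a+1)|z_j|^p}{a+|z_j|^p},\qquad a\in(0,\infty),\ p\in(0,1],
$$
and proposed the relaxation degree as a measure of how near a penalty is to $\ell_0$.

Most guarantees for \eqref{min} use the restricted isometry property (RIP). Sharp RIP bounds were found by Cai and Zhang \cite{CZ14} for $\ell_1$ and by Zhang and Li \cite{ZL19} for $\ell_p$; see also \cite{LCGY,SX}. However, much of the numerical evidence for nonconvex penalties comes from highly coherent over-sampled cosine and Fourier matrices \cite{LCGY,LYX16,YLHX15,ZX18}, whose isometry constants are extremely close to $1$.

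The basic coherent model is that of super-resolution, namely
\begin{equation}\label{A}
A:=\left(e^{2\pi i\omega j/N}\right)_{\omega,j},\qquad
\omega\in\left\{-\tfrac{M-1}2,-\tfrac{M-3}2,\ldots,\tfrac{M-1}2\right\},\quad j\in\{0,\ldots,N-1\}.
\end{equation}
The ratio $F:=N/M$ is called the \emph{super-resolution factor}. The $\ell_0$ minimization recovers all $s$-sparse signals for every $F$ once $M\ge2s$, and its sensitivity to noise was studied in \cite{DN15,D92,LL21}. The $\ell_1$ minimization recovers spikes separated by a constant multiple of $F$ grid steps \cite{CF14}, but it can fail for two adjacent spikes. Between these two extremes, $\ell_p$ is known to agree with $\ell_0$ when $p$ is small enough \cite{PYL15}. We are not aware of an earlier determination of the transition; Remark \ref{compare} explains what the RIP gives.

We locate this transition up to an absolute constant factor in $F$. In particular, when $s$ and $F$ are large, the critical exponent for both $\ell_p$ and $P_{a,p}$ is
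\begin{equation}\label{law}
p^*\sim\frac4{\log F}\left(\frac1{2s-1}-\frac1M\right).
\end{equation}
The extremal configuration consists of a cluster of spikes together with further spikes at a whole range of larger distances, whose amplitudes decay like $k^{-2/p}$. An estimate that uses only one scale does not detect it.

Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove an uncertainty principle which combines all scales. It bounds a weighted logarithmic sum of the best $k$-term approximation errors of any null vector of $A$.
\item[(ii)] We deduce the sharp threshold for $\ell_p$ and $P_{a,p}$ and, within a factor of order $M/s$, the threshold for every separable concave penalty. The parameter $a$ has no effect on the threshold for all sparse signals. If the nonzero entries are at least $1$ in modulus, then, as $a\to0^+$ with $s$ and $M$ fixed, the relaxation degree determines the threshold to leading logarithmic order.
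\item[(iii)] When $M\ge4s$ and $p$ is at most about $1/(2s\log F)$, we show that both penalties attain the optimal exponent $2s-1$ of noise amplification.
\end{enumerate}
All these results concern global minimizers, and we make no claim about algorithms for finding them.

Section \ref{s2} introduces the resolution exponent of a penalty and states the theorems. Section \ref{s3} proves the uncertainty principle and the recovery results, Section \ref{s4} constructs the matching counterexamples, and Section \ref{s5} concludes.

Finally, we fix some notation. The matrix $A$ is always as in \eqref{A}, and the integers $s,M,N$ satisfy $s\ge2$ and $2s\le M<N$. Signals are real and $\Ker A:=\{h\in\R^N:Ah=\mathbf0\}$. We list the moduli of the entries of $h$ as $r_0(h)\ge r_1(h)\ge\cdots$, starting from the index $0$, and let
$$\sigma_k(h):=\sum_{j\ge k}r_j(h)=\min_{|T|=k}\|h_{T^\complement}\|_1.$$
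The letter $C$ denotes positive absolute constants, which may change from line to line and are not optimized.

\section{Super-Resolution via Concave Penalties}\label{s2}

In Subsection \ref{s21}, we define the resolution exponent, compute it for $\ell_p$, and compare it with the relaxation degree. The main results are stated in Subsection \ref{s22}.

\subsection{Resolution Exponent $\Lambda_P$}\label{s21}

By a \emph{penalty} we mean $P(x):=\sum_j\rho(|x_j|)$, where $\rho$ is continuous, concave, and nondecreasing on $[0,\infty)$, $\rho(0)=0$, and $\rho(1)=1$. For an integer $K\ge s$, let
$$
w_k:=\frac1{k(k-1)}\ \ \text{for}\ s\le k<K\quad\text{and}\quad w_K:=\frac1{K-1}.
$$
We repeatedly use the facts that
\begin{equation}\label{w}
\sum_{j=k}^Kw_j=\frac1{k-1}\quad\text{and}\quad\sum_{k=s}^Kw_k\log k\le C.
\end{equation}
A \emph{profile} is a sequence $1\ge b_s\ge\cdots\ge b_K>0$, and we put
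$$
L(b):=\sum_{k=s}^Kw_k\log\frac1{b_k}=\frac1{s-1}\log\frac1{b_s}+\sum_{k=s}^{K-1}\frac1k\log\frac{b_k}{b_{k+1}}.
$$

\begin{definition}
Let $\tau\in[0,\infty)$. A profile $b$ is \emph{admissible} for $P$ and $\tau$ if, for some $\alpha>0$ with $\alpha\ge\tau$,
\begin{equation}\label{adm}
\sum_{k=s}^K\rho(\alpha b_k)\le s\rho(\alpha).
\end{equation}
The \emph{resolution exponent} $\Lambda_P(s,K;\tau)$ is the infimum of $L(b)$ over all admissible profiles.
\end{definition}

Truncating a profile shows that $\Lambda_P(s,K;\tau)$ is nondecreasing in $K$. For $K\ge2s$, let $q:=\lfloor K/2\rfloor$ and
\begin{equation}\label{lam}
\lambda(s,K):=\sum_{k=s}^{q-1}\frac1k\log\frac{k+1}{k-1}+\frac1q\log\frac{K-q}{q-1}.
\end{equation}

\begin{proposition}\label{plp}
Let $K\ge2s$, $p\in(0,1]$, $a>0$, and $\tau\ge0$. Then
$$\Lambda_{P_{a,p}}(s,K;\tau)\ge\Lambda_{P_p}(s,K;\tau)=\frac{\lambda(s,K)}p$$
and
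\begin{equation}\label{lamb}
\frac4{2s-1}-\frac4K\le\lambda(s,K)\le\left(1+\frac1{6s^2}\right)\left(\frac4{2s-1}-\frac4K\right).
\end{equation}
\end{proposition}

\begin{proof}
The function $\rho$ which generates $P_{a,p}$ satisfies
\begin{equation}\label{dom}
\rho(\alpha t)\ge t^p\rho(\alpha),\qquad\forall\,\alpha>0,\ t\in[0,1].
\end{equation}
This gives the first inequality.

Let $\bar w_k:=\frac1{k(k-1)}$ for $s\le k\le q$ and $\bar w_k:=\frac1{q(K-q)}$ for $q<k\le K$. Then
\begin{equation}\label{bstar}
b_k^*:=[s(s-1)\bar w_k]^{1/p}
\end{equation}
is a profile with $\sum_k(b_k^*)^p=s$ and $L(b^*)=\lambda(s,K)/p$. Since $l(K-l)\le q(K-q)$ for every integer $l$, we have $\sum_{j\ge k}\bar w_j\le\frac1{k-1}$, with equality when $k\le q+1$. Summation by parts gives $L(b)\ge\sum_k\bar w_k\log(1/b_k)$ for every profile, with equality for $b^*$. If $\sum_kb_k^p\le s$, it follows that
$$
p[L(b)-L(b^*)]\ge\sum_k\bar w_k\left[1-\left(\frac{b_k}{b_k^*}\right)^p\right]=\frac1{s-1}-\frac{\sum_kb_k^p}{s(s-1)}\ge0.
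$$

To prove \eqref{lamb}, let $\varphi(t):=\sum_{j\ge0}\frac{t^{2j}}{2j+1}$, so that $(1-\frac{t^2}4)^{-1}\le\varphi(t)\le1+\frac{t^2}{3(1-t^2)}$ on $(0,1)$. We have
\begin{align*}
\frac1k\log\frac{k+1}{k-1}&=\left(\frac4{2k-1}-\frac4{2k+1}\right)\left(1-\frac1{4k^2}\right)\varphi\left(\frac1k\right),\\
\frac1k\log\frac{k}{k-1}&=\left(\frac4{2k-1}-\frac4{2k}\right)\varphi\left(\frac1{2k-1}\right).
\end{align*}
For $k\ge2$, the first difference on each right-hand side is multiplied by a number in $[1,1+\frac1{6k^2}]$. These differences telescope in \eqref{lam}, which finishes the proof.
\end{proof}

For $n\ge2$, the \emph{relaxation degree} of $P$ in $\R^n$, introduced in \cite{LCGY}, is $\RD_P(n):=\sqrt n\,\rho^{-1}(1/n)$.

\begin{proposition}\label{prd}
Let $n:=M-2s+2$. For every penalty $P$,
\begin{equation}\label{rd1}
\Lambda_P(s,M;1)\le\frac1{2s-2}\log\frac{\sqrt n}{\RD_P(n)}.
\end{equation}
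Moreover, for all $a>0$ and $p\in(0,1]$,
\begin{equation}\label{rd2}
\log\frac1{2sa}\le(2s-2)\,p\,\Lambda_{P_{a,p}}(s,M;1)\le\log\left(n+\frac{n-1}a\right).
\end{equation}
\end{proposition}

\begin{proof}
The profile which equals $1$ for $k\le2s-2$ and $\rho^{-1}(1/n)$ for the remaining $n$ indices satisfies \eqref{adm} with $\alpha=1$. This proves both upper bounds.

For $P_{a,p}$, we have $\rho(\alpha t)\ge\rho(\alpha)\rho(t)$ when $\alpha\ge1\ge t$. Hence every admissible profile satisfies $s\rho(b_{2s-1})+\rho(b_{2s})\le s$. With $t:=b_{2s-1}^p$ and $t':=b_{2s}^p$, this implies $\frac{t'}{a+t'}\le\frac{sa}t$, while
$$
pL(b)\ge\frac1{2s-2}\log\frac1t+\frac1{2s-1}\log\frac t{t'}.
$$
If $t\le2sa$, the lower bound is immediate. Otherwise $t'\le a$, so that $t'\le2sa^2/t$ and $t/t'\ge(\frac t{2sa})^2$. The lower bound then follows from $\frac2{2s-1}\ge\frac1{2s-2}$.
\end{proof}

\subsection{Exact and Stable Recovery}\label{s22}

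We say that $P$ \emph{recovers} $x$ if $x$ is the unique minimizer of \eqref{min}, and that $P$ \emph{fails at} $x$ if some $z$ satisfies $Az=Ax$ and $P(z)<P(x)$. Our main theorem reads as follows.

\begin{theorem}\label{tlp}
There is an absolute constant $C$ with the following property. Let $2\le s\le M/2$ and $p\in(0,1/s]$, let $P$ be either $P_p$ or $P_{a,p}$ with any $a>0$, and put
$$F_*:=\max\left\{ps,\frac sM\right\}e^{\lambda(s,M)/p}.$$
\begin{enumerate}
\item[\rm(i)] If $F\le F_*/C$, then $P$ recovers every $s$-sparse vector.
\item[\rm(ii)] If $F\ge CF_*$, then $P$ fails at some $s$-sparse vector.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $p^*$ be the supremum of all $p\in(0,1]$ such that $P_p$ recovers every $s$-sparse vector. If $2\le s\le M/2$ and $F$ exceeds an absolute constant, then
$$
\frac{\lambda(s,M)}{\log F+2\log\log F}\le p^*\le\frac{\lambda(s,M)}{\log F-C}.
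$$
\end{corollary}

A nonhomogeneous penalty is sensitive to the size of the signal. We therefore denote by $\Sigma_s(\tau)$ the set of all $s$-sparse vectors whose nonzero entries are at least $\tau$ in modulus.

\begin{theorem}\label{tgen}
There is an absolute constant $C$ such that, for every penalty $P$, every $\tau\ge0$, and $2\le s\le M/2$, the following hold.
\begin{enumerate}
\item[\rm(i)] If $F\le\frac s{CK}e^{\Lambda_P(s,K;\tau)}$ for some integer $K\in[2s,M]$, then $P$ recovers every $x\in\Sigma_s(\tau)$.
\item[\rm(ii)] If $F\ge\frac{CM}se^{\Lambda_P(s,M;\tau)}$, then $P$ fails at some $x\in\Sigma_s(\tau)$.
\end{enumerate}
\end{theorem}

The next theorem treats noisy measurements.

\begin{theorem}\label{tst}
There is an absolute constant $C>1$ with the following property. Let $2\le s\le M/4$ and $0<p\le\frac1{2s\log(CF)}$, and let $P$ be either $P_p$ or $P_{a,p}$. Assume that $x$ is $s$-sparse and $\|Ax-y\|_2\le\epsilon$. Then every $z$ with $\|Az-y\|_2\le\epsilon$ and $P(z)\le P(x)$, and in particular every minimizer of $P$ under this constraint, satisfies
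$$\|z-x\|_1\le(CF)^{2s-1}\epsilon.$$
\end{theorem}

All the recovery statements come from the following uncertainty principle.

\begin{theorem}\label{tup}
Let $2\le s\le K\le M$ and $h\in\Ker A\setminus\{\mathbf0\}$. Then
\begin{equation}\label{up}
\sum_{k=s}^Kw_k\log\frac{\|h\|_1}{\sigma_k(h)}\le\log\frac{FK}s+C.
\end{equation}
\end{theorem}

\begin{remark}\label{compare}
\begin{enumerate}
\item[(i)] We first compare with the RIP. The finite difference $h$ of order $k-1$ is $k$-sparse and satisfies $\|Ah\|_2\le\sqrt M(\pi/F)^{k-1}$. Thus, $\frac{1+\delta_k}{1-\delta_k}\ge(F/\pi)^{2k-2}$ for every multiple of $A$ having the RIP of order $k$. The conditions on $\delta_{2s}$ in \cite{LCGY,ZL19} can therefore hold only if $p\le C(\pi/F)^{4s-2}$. Higher-order conditions do much better. That of Song and Xia \cite{SX}, namely $\delta_{ts}<[1+(t-1)^{1-2/p}]^{-1/2}$, is compatible with the correct order $1/(s\log F)$. For large $s$ and $F$, however, it cannot hold beyond about $0.28/(s\log F)$, because $\max_t\frac{\log(t-1)}t\approx0.28$. When $s\ll M$, the true value is asymptotic to $2/(s\log F)$, so this condition reaches roughly the seventh root of the critical $F$ at best.

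\item[(ii)] The finite difference with $k=2s$ is a difference of two $s$-sparse vectors. Hence no method can lower the exponent of $F$ in Theorem \ref{tst}. This minimax exponent is known; see \cite{DN15,D92,LL21}. We do not claim an optimal dependence on $M$.

\item[(iii)] The absence of $a$ from Theorem \ref{tlp} comes from \eqref{dom} and scaling, in the spirit of Gribonval and Nielsen \cite{GN07}. On $\Sigma_s(1)$, the parameter $a$ does matter. By Theorem \ref{tgen} and \eqref{rd2}, for fixed $s$ and $M$, the transition on $\Sigma_s(1)$ occurs at
$$F=\RD_{P_{a,p}}(n)^{-\frac{1+o(1)}{2s-2}}\quad\text{as}\ a\to0^+,$$
uniformly in $p$. For TL1 with $a\le1$, it occurs at $a^{-1/(2s-2)}$, up to factors depending only on $M/s$. This is a rigorous counterpart, for the matrix \eqref{A}, of the observation in \cite{LCGY} that pairs $(a,p)$ with equal relaxation degrees perform alike.

\item[(iv)] The case $K=s$ of \eqref{up} reads $\|h\|_1\le(CF)^{s-1}\sigma_s(h)$. This is a one-scale estimate of the kind found in Tur\'an's lemma and in \cite{D92,LL21,N94}. The full sum may be viewed as a finite, rearrangement-invariant analogue of the logarithmic integral in Beurling's gap theorem; see \cite{K88}.

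\item[(v)] By even extension, the exact recovery results also apply to the first $m$ rows of the $n\times n$ discrete cosine transform, with $(s,M,N)$ replaced by $(2s,2m-1,2n)$. The cosine matrices with random frequencies tested in \cite{LCGY} are not covered.
\end{enumerate}
\end{remark}

\section{Uncertainty Principle and Recovery}\label{s3}

We prove Theorem \ref{tup} in Subsection \ref{s31} and apply it in Subsection \ref{s32}.

\subsection{Proof of Theorem \ref{tup}}\label{s31}

Up to unimodular column factors, $A$ is a Vandermonde matrix, and its rows are closed under complex conjugation. Hence every nonzero null vector has at least $M+1$ nonzero entries. Moreover, each set of $M+1$ grid points, with angles $\theta_0,\ldots,\theta_M\in\frac{2\pi}N\mathbb Z$, supports a real null vector, unique up to a factor, whose entries have moduli
\begin{equation}\label{circ}
\prod_{i\ne j}\left|2\sin\frac{\theta_j-\theta_i}2\right|^{-1},\qquad j\in\{0,\ldots,M\}.
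\end{equation}
We call these null vectors \emph{elementary}. The main step is the following special case.

\begin{proposition}\label{pel}
Inequality \eqref{up} holds for every elementary vector.
\end{proposition}

We regard the logarithm of \eqref{circ} as a potential and estimate a Dirichlet integral from both sides, following the classical length--area method \cite{A73}. The lower estimate is a standard capacity bound.

\begin{lemma}\label{lcap}
Let $0<\gamma\le R$, and let $W\in H^1(\R^2)$ be continuous with compact support in $\{(\theta,\eta):\theta\le R\}$. If $W\ge c\ge0$ on $\{0\}\times[-\gamma,\gamma]$, then
$$c^2\le\left(\log\frac R\gamma+2\right)\frac1{2\pi}\int|\nabla W|^2.$$
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on the segment, and let
$$G(\zeta):=\int\log\frac{|\zeta-\zeta'-(2R,0)|}{|\zeta-\zeta'|}\,d\nu(\zeta')$$
be its Green potential in the half-plane $\theta<R$. Then $c\le\int W\,d\nu=\frac1{2\pi}\int_{\theta<R}\nabla W\cdot\nabla G$ and
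$$\frac1{2\pi}\int_{\theta<R}|\nabla G|^2=\int G\,d\nu\le\log(2\sqrt2R)-\log(2\gamma)+\frac32.$$
The Cauchy--Schwarz inequality gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pel}]
Label the angles so that the entry at $\theta_j$ has modulus $r_j:=r_j(h)$. Since \eqref{circ} is invariant under rotations, we may assume that $\theta_0=0$ and $r_0=1$. Let $\kappa:=K/M\le1$ and $\varepsilon_0:=\kappa$. For $1\le j\le M$, let
$$
d_j:=\left|2\sin\frac{\theta_j}2\right|,\qquad\varepsilon_j:=\frac{\min\{d_j,\kappa\}}j,\qquad\beta_j:=\max_{i\ge j}ir_i.
$$

\emph{Step 1. A regularized potential.} On the cylinder $(\R/2\pi\mathbb Z)\times\R$, consider
$$D(\theta,\eta):=\left(4\sin^2\frac\theta2+4\sinh^2\frac\eta2\right)^{1/2}.$$
Then $\Delta\log D$ is $2\pi$ times the unit mass at the origin. Also, $\log D-|\eta|/2$ and its gradient decay exponentially as $|\eta|\to\infty$. Let $\mu_j$ be the uniform probability measure on the vertical segment $S_j:=\{\theta_j\}\times[-\varepsilon_j,\varepsilon_j]$, and let $V_j:=-\mu_j*\log D$. Each $V_j$ is continuous, locally in $H^1$, and even in $\eta$. It is nonincreasing in $|\eta|$ because
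$$\partial_\eta V_j=-\frac1{2\varepsilon_j}\log\frac{D(\theta-\theta_j,\eta+\varepsilon_j)}{D(\theta-\theta_j,\eta-\varepsilon_j)}.$$
Since $D(\theta,\eta)\ge\max\{D(\theta,0),|\eta|\}$, we obtain
\begin{equation}\label{V}
V_j(\theta,\eta)\le V_j(\theta,0)\le\min\left\{-\log D(\theta-\theta_j,0),\ \log\frac e{\varepsilon_j}\right\}.
\end{equation}
Define $u:=\sum_{j=1}^M(V_j+\log d_j)$; note that the index $0$ is omitted. By \eqref{circ} and \eqref{V}, for $j\ge1$,
\begin{equation}\label{uS}
u\le\log\frac{er_jd_j}{\varepsilon_j}=\log\left(ejr_j\max\left\{1,\frac{d_j}\kappa\right\}\right)\quad\text{on}\ S_j.
\end{equation}

\emph{Step 2. A strip on whose boundary $u$ is small.} The function
$$v:=u+V_0+\log\kappa+\frac{M+1}2|\eta|$$
is bounded, and its gradient decays exponentially. Moreover, $-\Delta v$ equals $2\pi\sum_{j=0}^M\mu_j$ minus $M+1$ times the length measure on the circle $\eta=0$. Thus, for every nondecreasing Lipschitz function $\chi$,
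\begin{equation}\label{green}
0\le\int\chi'(v)|\nabla v|^2=2\pi\sum_{j=0}^M\int\chi(v)\,d\mu_j-(M+1)\int_0^{2\pi}\chi(v(\theta,0))\,d\theta.
\end{equation}
Let $j\ge K$. On $S_j$, we have $|\eta|\le1/M$ and, by \eqref{V}, $V_0\le\log(e/\max\{d_j,\kappa\})$. With \eqref{uS}, this gives $v\le t^*:=\log\beta_K+3$ on $S_j$. Letting $\chi$ increase to the indicator function of $(t^*,\infty)$ in \eqref{green}, we find that
$$|\{\theta:v(\theta,0)>t^*\}|\le\frac{2\pi K}{M+1}<2\pi\kappa\le2\pi.$$
Hence there are $\theta_-\le0\le\theta_+$ with $\theta_+-\theta_-<2\pi\kappa$ and $v(\theta_\pm,0)\le t^*$. Since $V_0(\theta_\pm,0)\ge-\log(7\kappa)$ and $u$ is nonincreasing in $|\eta|$, we obtain
\begin{equation}\label{bd}
u\le\log\beta_K+5\quad\text{on the boundary of}\ \ \Omega:=[\theta_-,\theta_+]\times\R.
\end{equation}
If $j\ge1$ and $S_j\subset\Omega$, then $d_j\le2\pi\kappa$, and \eqref{uS} yields
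\begin{equation}\label{in}
u\le\log\beta_j+5\quad\text{on}\ S_j.
\end{equation}

\emph{Step 3. The upper estimate of the energy.} Let $t_0:=0$ and $t_k:=\min\{0,\log\beta_k+5\}$ for $k\ge1$; this is a nonincreasing sequence. Let $\Psi$ be the Lipschitz function which vanishes on $(-\infty,t_K]$, has slope $1/\max\{k,s-1\}$ on $(t_{k+1},t_k)$ for $0\le k<K$, and is constant on $[0,\infty)$. Then
$$L_0:=\Psi(0)=\sum_{k=0}^{K-1}\frac{t_k-t_{k+1}}{\max\{k,s-1\}}=\sum_{k=s}^Kw_k|t_k|.$$
Put $\Phi(t):=\int_{-\infty}^t(\Psi')^2$. We regard $\Omega$ as a subset of the plane, and let $W:=\Psi(u)$ on $\Omega$ and $W:=0$ elsewhere. By \eqref{bd} and the fact that $u\to-\infty$ as $|\eta|\to\infty$, both $W$ and $\Phi(u)\mathbf1_\Omega$ are continuous, compactly supported $H^1$ functions. Testing $-\Delta u=2\pi\sum_{j\ge1}\mu_j$ against the latter and using \eqref{in}, we obtain
\begin{equation}\label{energy}
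\frac1{2\pi}\int|\nabla W|^2=\sum_{j=1}^M\int_\Omega\Phi(u)\,d\mu_j\le\sum_{j=1}^{K-1}\Phi(t_j)=\sum_{k=1}^{K-1}\frac{k(t_k-t_{k+1})}{\max\{k,s-1\}^2}\le L_0.
\end{equation}

\emph{Step 4. The lower estimate of the energy.} Let $\gamma:=s/N$ and $|\eta|\le\gamma$. Write $\theta_j=2\pi l_j/N$ with distinct integers $|l_j|\le N/2$, so that $d_j\ge4|l_j|/N$. We have $4\sinh^2(t/2)\le\frac32t^2$ for $|t|\le2$, and
\begin{equation}\label{logsum}
\sum_{l\ge1}\log\left(1+\frac{c^2}{l^2}\right)\le\int_0^\infty\log\left(1+\frac{c^2}{t^2}\right)dt=\pi c,\qquad\forall\,c>0.
\end{equation}
Therefore,
\begin{align*}
-u(0,\eta)&\le\frac12\sum_{j=1}^M\log\left(1+\frac{3\gamma^2+3\varepsilon_j^2}{d_j^2}\right)\le\sum_{l\ge1}\log\left(1+\frac{3s^2}{16l^2}\right)+\frac32\sum_{j\ge1}\frac1{j^2}\\
&\le\frac{\sqrt3\pi s+\pi^2}4\le6(s-1).
\end{align*}
Since $\Psi'\le\frac1{s-1}$, it follows that $W\ge L_0-6$ on $\{0\}\times[-\gamma,\gamma]$. Let $\Gamma:=\log(2\pi FK/s)+2$. If $L_0\ge6$, then Lemma \ref{lcap} with $R=2\pi\kappa$ and \eqref{energy} give $(L_0-6)^2\le\Gamma L_0$. In every case, $L_0\le\Gamma+12$.

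Finally, for $i\ge k\ge1$, we have $\sigma_k(h)\ge(i-k+1)r_i\ge ir_i/k$. Hence $\sigma_k(h)\ge\beta_k/k$ and
$$\frac{\|h\|_1}{\sigma_k(h)}\le1+\frac k{\sigma_k(h)}\le1+\frac{k^2}{\beta_k}\le2e^5k^2e^{|t_k|}.$$
By \eqref{w}, the left-hand side of \eqref{up} is at most $L_0+C$. Proposition \ref{pel} is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tup}]
Every vector $h$ of a real subspace is a finite sum of vectors $h^{(l)}$ of that subspace which have minimal supports and whose nonzero entries have the same signs as those of $h$; see \cite{R69}. In $\Ker A$, these summands are elementary. Since there is no cancellation,
$$\|h\|_1=\sum_l\|h^{(l)}\|_1\quad\text{and}\quad\sigma_k(h)\ge\sum_l\sigma_k(h^{(l)}).$$
The exponents $(s-1)w_k$ add up to $1$. Thus, H\"older's inequality and Proposition \ref{pel} give
$$
\prod_{k=s}^K\sigma_k(h)^{(s-1)w_k}\ge\sum_l\prod_{k=s}^K\sigma_k(h^{(l)})^{(s-1)w_k}\ge\left(\frac s{CFK}\right)^{s-1}\|h\|_1,
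$$
which is \eqref{up}.
\end{proof}

\subsection{Proofs of Theorems \ref{tgen}(i), \ref{tlp}(i), and \ref{tst}}\label{s32}

The following lemma turns a competitor in \eqref{min} into an admissible profile.

\begin{lemma}\label{lprof}
Let $x\in\Sigma_s(\tau)$, $h\ne\mathbf0$, $P(x+h)\le P(x)$, and $K\ge s$. Put
$$b_k:=\frac{\sigma_k(h)}{k^2\|h\|_\infty},\qquad s\le k\le K.$$
Then $\|h\|_1\le2s\|h\|_\infty$, $1\ge b_s\ge\cdots\ge b_K\ge0$, and \eqref{adm} holds with $\alpha:=\max\{\tau,\|h\|_\infty\}$.
\end{lemma}

\begin{proof}
Let $\vartheta:=\|h\|_\infty/\alpha$ and $T:=\mathrm{supp}(x)$. For $j\in T$, we claim that
$$\rho(|x_j|)-\rho(|x_j+h_j|)\le\vartheta\rho(\alpha).$$
If $\vartheta=1$, this follows from subadditivity. Otherwise $|x_j|\ge\tau=\alpha$ and, by concavity, the left-hand side is at most $\rho(\alpha)-\rho(\alpha-\vartheta\alpha)\le\vartheta\rho(\alpha)$. Consequently, $P(h_{T^\complement})\le s\vartheta\rho(\alpha)$.

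Let $g_k:=r_k(h)/\vartheta\le\alpha$. Since $\rho(t/\vartheta)\le\rho(t)/\vartheta$, we obtain $\sum_{k\ge s}\rho(g_k)\le s\rho(\alpha)$. Together with $\rho(g_k)\ge g_k\rho(\alpha)/\alpha$, this gives $\sigma_s(h)\le s\|h\|_\infty$, and the first two assertions follow.

The last assertion is an instance of weak majorization. Put $b_k:=0$ for $k>K$. Because $\sum_{j\ge2}j^{-2}<1$, we have $\sum_{j\ge k}\alpha b_j\le\sum_{j\ge k}g_j$ for every $k\ge s$. We may discard the indices with $g_k=0$, since $b_k=0$ there. The right derivatives $\rho'(g_k)$ are nonnegative and nondecreasing in $k$. Hence concavity and summation by parts give
$$\sum_{k\ge s}[\rho(\alpha b_k)-\rho(g_k)]\le\sum_{k\ge s}\rho'(g_k)(\alpha b_k-g_k)\le0,$$
which proves \eqref{adm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tgen}(i)]
If $x\in\Sigma_s(\tau)$ is not recovered, then Lemma \ref{lprof} applies to some nonzero $h\in\Ker A$. Here $b_K>0$ because $\|h\|_0>M$. By Theorem \ref{tup} and \eqref{w},
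$$\Lambda_P(s,K;\tau)\le L(b)\le\sum_{k=s}^Kw_k\log\frac{k^2\|h\|_1}{\sigma_k(h)}\le\log\frac{FK}s+C.$$
This contradicts the assumption if the constant therein is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlp}(i)]
Let
\begin{equation}\label{K}
K:=\min\{M,\lceil8/p\rceil\}.
\end{equation}
Then $2s\le K\le9/p$ and $s/K\ge\frac19\max\{ps,s/M\}$. If $K<M$, then $K\ge8/p\ge16$ and, by \eqref{lam},
$$\lambda(s,M)-\lambda(s,K)\le\sum_{k\ge\lfloor K/2\rfloor}\frac2{k(k-1)}\le\frac8K\le p.$$
Hence, in every case, $\frac sKe^{\lambda(s,K)/p}\ge F_*/(9e)$. It remains to apply Proposition \ref{plp} and Theorem \ref{tgen}(i) with $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tst}]
Assume that $h:=z-x\ne\mathbf0$ and let $K:=4s-2$. By \eqref{dom}, the sequence given by Lemma \ref{lprof} with $\tau=0$ satisfies $\sum_kb_k^p\le s$. Let $\varepsilon:=\|Ah\|_2/\|h\|_\infty$. We show that
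\begin{equation}\label{eps}
\varepsilon\ge(C_1F)^{-(2s-1)}
\end{equation}
for an absolute constant $C_1\ge2$. We may assume that $\varepsilon<1/2$.

Since $AA^*=NI$, the real vector $g:=N^{-1}A^*Ah$ satisfies $h-g\in\Ker A$ and $\|g\|_1\le\sqrt N\|g\|_2=\|Ah\|_2$. Thus,
$$\|h-g\|_1\ge\frac12\|h\|_\infty\quad\text{and}\quad\sigma_k(h-g)\le2k^2\max\{b_k,\varepsilon\}\|h\|_\infty.$$
Let $\phi_k:=\log(1/b_k)\in[0,\infty]$ and $T:=\min\{\log(1/\varepsilon),1/p\}$. Theorem \ref{tup}, applied to $h-g$, gives an absolute constant $C_1\ge2$ such that
\begin{equation}\label{st1}
\sum_{k=s}^Kw_k\min\{\phi_k,T\}\le\log(C_1F).
\end{equation}
For $t\ge0$, let $n(t):=s-1+|\{k:\phi_k\le t\}|$. By \eqref{w}, the sum of $w_k$ over all $k$ with $\phi_k>t$ equals $1/n(t)$ if $n(t)<K$, and equals $0$ if $n(t)=K$. In both cases it is at least $\frac2{2s-1}-\frac{n(t)}{(2s-1)^2}$. Moreover,
$$\frac1T\int_0^Tn(t)\,dt=s-1+\sum_k\left(1-\frac{\phi_k}T\right)_+\le s-1+\sum_ke^{-p\phi_k}\le2s-1.$$
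Integrating over $[0,T]$, we find that the left-hand side of \eqref{st1} is at least $T/(2s-1)$. If the constant of the theorem is $C:=2C_1$, then $T\le(2s-1)\log(C_1F)<1/p$. Hence $T=\log(1/\varepsilon)$, which proves \eqref{eps}. We conclude that
$$\|h\|_1\le2s\|h\|_\infty\le4s(C_1F)^{2s-1}\epsilon\le(CF)^{2s-1}\epsilon,$$
as claimed.
\end{proof}

\section{Sharpness}\label{s4}

In Subsection \ref{s41}, we realize a given profile by divided differences on integer nodes. In Subsection \ref{s42}, we convert these into null vectors of $A$.

\subsection{Multiscale Nodes}\label{s41}

We call a profile \emph{regular} if $\log(b_k/b_{k+1})\ge\frac K{5k}$ whenever $s\le k<\lfloor K/2\rfloor$. The profile \eqref{bstar} is regular when $K\le10/p$, because $\log\frac{k+1}{k-1}\ge\frac2k$.

\begin{lemma}\label{lnodes}
Let $K\ge2s$ and let $b$ be a profile. There are integers $n_0<\cdots<n_K$, with $n_k=k$ for $k<s$, such that the numbers
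$$c_k:=\frac{n_1\cdots n_K}{\prod_{i\ne k}|n_k-n_i|}$$
have the following properties.
\begin{enumerate}
\item[\rm(i)] $c_k\ge1$ for $k<s$.
\item[\rm(ii)] $c_k\le b_ke^{-2s-2k^2/K}$ and $n_k/n_K\le k^2/K^2$ for $s\le k\le K$.
\item[\rm(iii)] $n_K\le C\frac{K^2}se^{L(b)}$. If $b$ is regular, then $n_K\le Cse^{L(b)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B:=400$. Put $\iota:=0$ if $b$ is regular and $\iota:=1$ otherwise. For $s\le k<K$, let
$$
X:=e^Bb_s^{-\frac1{s-1}},\qquad a_k:=\frac1k\log\frac{b_k}{b_{k+1}}+\frac BK+\frac{2\iota}k,
$$
and define $n_s:=\lceil2sX\rceil$ and $n_{k+1}:=\lceil n_ke^{a_k}\rceil$. If $b$ is regular, then, since $\lfloor K/2\rfloor\ge K/3$,
\begin{equation}\label{ak}
a_k\ge\frac K{5k^2}+\frac B{2K},\qquad s\le k<K.
\end{equation}
In both cases $a_k\ge2/k$, so that $n_k/k^2$ is nondecreasing for $k\ge s$. This proves the second part of (ii), and it also gives $n_k\ge2k^2/s$. The roundings therefore contribute a factor of at most $\prod_{k\ge s}(1+1/n_k)\le e$, and
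$$n_K\le3esX\exp\left(\sum_ka_k\right)\le Cs\left(\frac Ks\right)^{2\iota}e^{L(b)}.$$
This is (iii). Assertion (i) follows from $c_k=\binom{s-1}k\prod_{i\ge s}\frac{n_i}{n_i-k}$ for $k<s$.

Now let $k\ge s$, $\Delta_{ik}:=|\log(n_i/n_k)|$, and
$$E_k:=\sum_{s\le i\le K,\ i\ne k}\log\frac1{1-e^{-\Delta_{ik}}}.$$
Since $\frac i{n_k-i}\le\frac{2s}{n_k}$ for $i<s$, we have
\begin{align}\label{ck}
c_k&\le\left(\frac{2s}{n_k}\right)^{s-1}e^{E_k}\prod_{i=s}^{k-1}\frac{n_i}{n_k}\le X^{-(s-1)}\exp\left(E_k-\sum_{l=s}^{k-1}la_l\right)\notag\\
&\le b_k\exp\left(E_k-2\iota(k-s)-\frac B4\left[s+\frac{k^2}K\right]\right),
\end{align}
where the last step uses $s-1+\frac1K\sum_{l=s}^{k-1}l\ge\frac14(s+\frac{k^2}K)$.

It remains to estimate $E_k$. If $\iota=1$, we use $\Delta_{ik}\ge2|\log(i/k)|$ and $\prod_{i\ge1,\,i\ne k}|1-k^2/i^2|=1/2$ to obtain
$$e^{E_k}\le2\left(\frac{k^k}{k!}\right)^2\le e^{2k}.$$
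If $\iota=0$, then \eqref{ak} gives $\Delta_{ik}\ge\frac{K|k-i|}{5ik}$, and hence $\Delta_{ik}^{-1}\le\frac{5k}K(1+\frac k{|k-i|})$. By the inequality $e^t-1\ge t^2$ for $t\ge0$ and by \eqref{logsum},
$$
E_k\le\sum_{i\ne k}\log\left(1+\Delta_{ik}^{-2}\right)\le\sum_{i\ne k}\left[\frac{50k^2}{K^2}+\log\left(1+\frac{50k^4}{K^2(k-i)^2}\right)\right]\le\frac{95k^2}K.
$$
In either case, \eqref{ck} yields the first part of (ii).
\end{proof}

\subsection{Proofs of Theorems \ref{tgen}(ii) and \ref{tlp}(ii) and Corollary \ref{cor}}\label{s42}

When $K=M$, the nodes can be placed directly on the grid.

\begin{lemma}\label{lcirc}
In Lemma \ref{lnodes}, assume that $K=M$ and $N\ge2\pi n_M$. Then there is $h\in\Ker A$, supported on $\{n_0,\ldots,n_M\}$, such that $|h_{n_k}|\ge1$ for $k<s$ and $|h_{n_k}|<b_k$ for $k\ge s$.
\end{lemma}

\begin{proof}
Let $\xi_k:=\pi n_k/N\in[0,\frac12]$ and $S(\xi):=\frac{\sin\xi}\xi$. By \eqref{circ}, there is a null vector on these nodes with
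$$|h_{n_k}|=e^sc_k\prod_{i\ge1,\ i\ne k}\frac{S(\xi_i)}{S(\xi_i-\xi_k)}.$$
We have $|(\log S)'|\le1$ on $[-\frac12,\frac12]$. Thus, the logarithm of the product has modulus at most
$$M\xi_k\le\frac{Mn_k}{n_M}\le\frac{\max\{k,s\}^2}M.$$
The assertion now follows from (i) and (ii) of Lemma \ref{lnodes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tgen}(ii)]
Choose $K=M$ and a profile $b$ with $L(b)\le\Lambda_P(s,M;\tau)+1$ which satisfies \eqref{adm} for some positive $\alpha\ge\tau$. The assumption and Lemma \ref{lnodes}(iii) give $N\ge2\pi n_M$. Take $h$ from Lemma \ref{lcirc}, and let $T:=\{0,\ldots,s-1\}$, $x:=\alpha h_T$, and $z:=-\alpha h_{T^\complement}$. Then $x\in\Sigma_s(\tau)$ and $Az=Ax$.

The sum in \eqref{adm} has more than $s$ terms, so $\rho(\alpha b_M)<\rho(\alpha)$. By concavity, $\rho$ is strictly increasing on $[0,\alpha b_M]$. Therefore,
$$P(z)<\sum_{k=s}^M\rho(\alpha b_k)\le s\rho(\alpha)\le P(x),$$
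and $P$ fails at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlp}(ii)]
It suffices to treat $P_p$, because $t^{-p}P_{a,p}(tx)\to\frac{a+1}aP_p(x)$ as $t\to0^+$. Let $K$ be as in \eqref{K}, and apply Lemma \ref{lnodes} to the regular profile $b:=b^*$ in \eqref{bstar}. Then $\sum_kb_k^p=s$ and
\begin{equation}\label{nK}
n_K\le Cse^{\lambda(s,K)/p}\le Cse^{\lambda(s,M)/p}.
\end{equation}

\textbf{Case 1.} $K=M$. The assumption and \eqref{nK} give $N\ge2\pi n_M$, and we conclude as in the preceding proof.

\textbf{Case 2.} $K<M$. Then $K\ge8/p\ge8s$. We complete the nodes by a coarse lattice. Let $J:=\lfloor K/4\rfloor\ge K/5$ and $d:=\lceil6n_K/J\rceil\le31n_K/K$. By the assumption and \eqref{nK}, we have $d\le F$. Define the entire functions
$$
\Pi(\zeta):=\prod_{l>J}\left(1-\frac{\zeta^2}{d^2l^2}\right)\quad\text{and}\quad Q(\zeta):=\frac{\Pi(\zeta)}{n_1\cdots n_K}\prod_{k=0}^K(\zeta-n_k).
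$$
The zeros of $Q$ are simple and form the set $Z:=\{n_0,\ldots,n_K\}\cup\{dl:|l|>J\}\subset\mathbb Z$. The function $\sin(\pi\zeta/d)/Q(\zeta)$ is rational of degree $2J-K\le-2$. Integrating $e^{i\xi\zeta}/Q(\zeta)$ over the circles $|\zeta|=d(l+\frac12)$ and letting $l\to\infty$, we obtain
\begin{equation}\label{res}
\sum_{n\in Z}\frac{e^{i\xi n}}{Q'(n)}=0,\qquad\forall\,\xi\in\left[-\frac\pi d,\frac\pi d\right].
\end{equation}

We now estimate the coefficients. Since $dJ\ge6n_K$, we have $0<\Pi(n_k)\le1$ for all $k$ and, for $k\ge s$,
$$-\log\Pi(n_k)\le\frac{2n_k^2}{d^2J}\le\frac J{18}\left(\frac{n_k}{n_K}\right)^2\le\frac{k^2}K.$$
Hence $|Q'(n_k)|^{-1}=c_k/\Pi(n_k)$ is at least $1$ for $k<s$, and at most $b_ke^{-k^2/K}$ for $k\ge s$. For $|l|>J$, the product formula for the sine gives
$$\frac1{d|l||\Pi'(dl)|}=\prod_{j=1}^J\left(\frac{l^2}{j^2}-1\right)\le\left(\frac{e|l|}J\right)^{K/2}.$$
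Using also $|dl-n_k|\ge d|l|/2$ and $\prod_{k=1}^K(n_k/n_K)\le c_K$, we find that
$$
\frac1{|Q'(dl)|}\le c_K\left(\frac J{3|l|}\right)^K\left(\frac{e|l|}J\right)^{K/2}\le b_Ke^{-2K}\left(\frac J{|l|}\right)^{K/2}.
$$
Because $pK\ge8$, the $p$th powers of these numbers add up to at most $\frac K2e^{-16}b_K^p$. On the other hand, at least $K/2$ indices $k\in[s,K]$ exceed $K/2$, and each of them satisfies $e^{-pk^2/K}\le e^{-2}$. Consequently, with $T:=\{0,\ldots,s-1\}$,
\begin{equation}\label{cost}
\sum_{n\in Z\setminus T}|Q'(n)|^{-p}\le s-\frac K2\left(1-e^{-2}-e^{-16}\right)b_K^p<s.
\end{equation}

For each integer $n$, the vector $(e^{2\pi i\omega n/N})_\omega$ equals $\varsigma_nAe_{n\bmod N}$ with a sign $\varsigma_n$, where $e_0,\ldots,e_{N-1}$ is the standard basis. Let
$$x:=\sum_{n\in T}\frac{e_n}{Q'(n)}\quad\text{and}\quad z:=-\sum_{n\in Z\setminus T}\frac{\varsigma_ne_{n\bmod N}}{Q'(n)}.$$
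Since $|2\pi\omega/N|<\pi/F\le\pi/d$, identity \eqref{res} shows that $Az=Ax$. By subadditivity and \eqref{cost}, $P_p(z)<s\le P_p(x)$. This finishes the proof of Theorem \ref{tlp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $t\ge4$ and $p:=\lambda(s,M)/t$. By \eqref{lamb}, $2-4s/M\le s\lambda(s,M)\le3$. Hence $p\le1/s$ and, distinguishing whether $s/M\le1/4$ or not, we obtain $e^t/t\le F_*\le e^t$. For large $F$, Theorem \ref{tlp} then gives recovery when $t=\log F+2\log\log F$ and failure when $t=\log F-C$. Finally, if $P_p$ recovers all $s$-sparse vectors, then so does $P_{p'}$ for every $p'\in(0,p)$; see \cite{GN07}. Both bounds follow.
\end{proof}

\section{Conclusions}\label{s5}

For low-pass Fourier measurements on a grid and $p\le1/s$, we have found, up to an absolute constant factor, the largest super-resolution factor at which the $\ell_p$ and the $P_{a,p}$ minimizations recover all $s$-sparse signals. The resulting law \eqref{law} interpolates between the algebraic condition $M\ge2s$ and a limit of about $2/(p\log F)$ spikes, which further measurements cannot raise while $F$ is fixed. The same uncertainty principle gives stable recovery with the optimal exponent when $M\ge4s$ and $p$ is somewhat smaller. For a general concave penalty, it locates the threshold within a factor of order $M/s$ in terms of the resolution exponent $\Lambda_P$. Removing this factor, and extending the results to random frequencies and to spikes off the grid, remain open.

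\end{document}
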